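# The Maximum of Projection-Based Goodness-of-Fit Statistics in Ultra-High Dimensional Sparse Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel goodness-of-fit statistics computed along finitely many distinct projections of the predictors are known to be asymptotically independent under the null hypothesis. This paper determines, to first order, how large the statistic becomes when the projection ranges over all unit vectors in $\mathbb R^p$ with at most $k\ge2$ nonzero entries. For a bandwidth $h$, put $L=\log\binom pk+(k-1)\log(1/h)$. We give an explicit threshold for each projection and prove that the supremum of the statistic divided by its threshold tends to one in probability. We assume sub-Gaussian errors and predictors, a smooth predictor law, a sufficiently accurate sparse estimator, a polynomially small bandwidth, and $L=o(nh^3)$. Under these assumptions the maximum is asymptotic to $\sqrt{2L}$, the value for $e^L$ independent standard normal variables, if and only if $hL\to0$. Beyond that range it is governed by a Szegő-type integral, and it has order $\sqrt h\,L$ when $hL\to\infty$. The result identifies the exact critical threshold for a test that searches over projections without splitting the sample. In the Gaussian linear model with standard Gaussian design, a positive definite kernel and $hL\to0$, no test has a better detection constant.

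## 1 Introduction

A regression model with many predictors is far easier to check along one direction than in the whole predictor space, provided that a useful direction can be found. Consider
$$Y=\mu(\beta_0^\top X)+\varepsilon,\qquad X\in\mathbb R^p,$$
with a known function $\mu$, and the null hypothesis $H_0$ that $E(\varepsilon\mid X)=0$ for a sparse $\beta_0$. Let $\hat T_n^\alpha$ be the kernel statistic of Zheng (1996), with bandwidth $h$ and conditioning variable $\alpha^\top X$. Tan, Liu, Peng and Zhu (2024) proved that it is asymptotically standard normal even when $p$ far exceeds $n$. They also found that finitely many pairwise linearly independent projections give asymptotically independent statistics. The sphere contains a continuum of such projections. We ask how many independent statistics it is worth, and how large the largest one is.

In low dimensions, only upper bounds for this maximum appear to be available. Lavergne and Patilea (2008) maximize over $\alpha$ for fixed $p$, with a penalty chosen to dominate the null supremum. Patilea, Sánchez-Sellero and Saumard (2012) allow $p$ to grow slowly and bound the standardized supremum by $O_p(p^{3/2}\log n)$. Takeishi (2026) avoids the global search by taking a fixed number of gradient steps.

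In high dimensions, Tan et al. (2024, Remark 2) identify the analysis of the process indexed by $\alpha$ as the obstacle to extending the method of Lavergne and Patilea. They learn their projections on a separate half of the sample instead. Tan, Tang and Zhu (2026) combine $p$-values from projected empirical processes. For linear statistics, the maximum over sparse directions was studied by Fan, Shao and Zhou (2018). Koike (2019) gave Gaussian approximations for maxima of quadratic forms, but the maximum studied here exceeds the Gaussian value in part of our range.

This paper finds the first-order value of the maximum over $k$-sparse unit vectors. The relevant count is
$$L=\log\binom pk+(k-1)\log(1/h).\tag{1.1}$$
Theorem 3.1 shows that $\sup_\alpha\hat T_n^\alpha/u_n(\alpha)\to1$ in probability for an explicit threshold $u_n(\alpha)$. It requires sub-Gaussian data, a smooth predictor law, an accurate sparse estimator, a polynomially small bandwidth and $L=o(nh^3)$. It covers linear and logistic models, and allows $\log p$ to be a power of $n$. The threshold is asymptotic to $\sqrt{2L}$ when $hL\to0$ and has order $\sqrt hL$ when $hL\to\infty$. For the whole sphere ($k=p$) and $hp\log n\to0$, the earlier bound is replaced by the exact asymptotic value $\{2(p-1)\log(1/h)\}^{1/2}$.

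Independence in the sense of weak convergence says nothing about events of probability $e^{-L}$. Our argument rests on a different fact. The statistic is a weighted energy, along the line through $\alpha$, of the Fourier transform of the residuals. Two such lines are close only near the origin. After the low frequencies are removed, $e^{(1+o(1))L}$ projections depend on pairwise almost orthogonal subspaces, and the removed part can hardly decrease the statistic.

Several ingredients are borrowed. The overall picture is the random energy model of Derrida (1981). The spectral limit is of the type found by Kac, Murdock and Szegő (1953). Large deviations of a single Gaussian quadratic form were studied by Bryc and Dembo (1997) and Bercu, Gamboa and Rouault (1997). Strengthening a weak second moment bound by concentration goes back to Frieze (1990), and we use Lindeberg's method for maxima as in Chatterjee (2005).

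Section 2 defines the statistic and its threshold. Section 3 gives the null behavior and the power analysis. Section 4 constructs a test on the full sample, Section 5 evaluates the threshold in an example, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Projection-based test statistics

Let $(X_i,Y_i)_{i=1}^n$ be an i.i.d. sample, let $\hat\beta$ estimate $\beta_0$, and put $\hat\varepsilon_i=Y_i-\mu(\hat\beta^\top X_i)$. The statistic of Tan et al. (2024) is
$$\hat T_n^\alpha=\frac{\sum_{i\ne j}\hat\varepsilon_i\hat\varepsilon_jK\{\alpha^\top(X_i-X_j)/h\}}{\big[2\sum_{i\ne j}\hat\varepsilon_i^2\hat\varepsilon_j^2K^2\{\alpha^\top(X_i-X_j)/h\}\big]^{1/2}}.$$
Let $\mathcal S_k$ be the set of unit vectors with at most $k$ nonzero entries, where $2\le k\le p$. There are $\binom pk$ supports, each carrying a sphere of dimension $k-1$. Thus $L$ is the entropy of $\mathcal S_k$ at resolution $h$.

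Write $\sigma^2(X)=E(\varepsilon^2\mid X)$, and let $g_\alpha$ be the density of the measure $A\mapsto E[\sigma^2(X)1\{\alpha^\top X\in A\}]$. For a function $J$, put $J_h(x)=J(x/h)/h$ and $\tilde J(\omega)=\int J(x)e^{i\omega x}dx$. Let $\ell(t)=-\{\log(1-t)+t\}/2$. For a bounded integrable $g\ge0$ and $0<\theta<1/(2\|g\|_\infty)$, define
$$\Lambda_g(\theta)=\frac1{2\pi}\iint\ell\{2\theta g(x)\tilde K(\omega)\}\,dx\,d\omega=\sum_{m\ge2}\frac{(2\theta)^m}{2m}K^{*m}(0)\int g^m,\tag{2.1}$$
where $K^{*m}$ is the $m$-fold convolution. With $c_g^2=2\|K\|_2^2\|g\|_2^2$, set
$$w(g)=\inf_{0<\theta<1/(2\|g\|_\infty)}\frac{L+\Lambda_g(\theta)/h}{\theta},\qquad u(g)=\frac{\sqrt h\,w(g)}{c_g}.\tag{2.2}$$
The threshold for the projection $\alpha$ is $u_n(\alpha)=u(g_\alpha)$. We abbreviate $c_{g_\alpha}$ to $c_\alpha$ and put $\bar w=\sqrt{L/h}+L$.

## 3 Main results

### 3.1 The maximum under the null hypothesis

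The law of $(X,Y)$ and the numbers $p,k,s,h$ may depend on $n$. The kernel and the constant $C$ do not.

**(B1)** $K$ is an even Lipschitz probability density, and $K(x)+|K'(x)|\le C(1+|x|)^{-2}$ almost everywhere.

**(B2)** $E\{\exp(\varepsilon^2/C)\mid X\}\le2$ almost surely, and $E\varepsilon^2\ge1/C$.

**(B3)** $E\exp\{(a^\top X)^2/C\}\le2$ for every unit vector $a$. For $\alpha\in\mathcal S_k$, the density of $\alpha^\top X$ is at most $C$. The function $\varphi(\xi)=E\{\sigma^2(X)e^{i\xi^\top X}\}$ satisfies $|\varphi(\xi)|\le C(1+\|\xi\|)^{-2}$ whenever $\xi$ has at most $2k$ nonzero entries.

**(B4)** $h\le n^{-1/C}$ and $L=o(nh^3)$.

**(B5)** Either $\hat\beta=\beta_0$, or the following holds. The function $\mu$ is $C$-Lipschitz. With probability tending to one, $\hat\beta$ has at most $s$ nonzero entries and $\|\hat\beta\|\le n$. With $D=s\log(pn)$,
$$\sum_{i=1}^n\{\mu(\hat\beta^\top X_i)-\mu(\beta_0^\top X_i)\}^2=O_p(D),\qquad D=o(\bar w).$$

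Condition (B1) admits the Epanechnikov and Gaussian kernels. Condition (B3) holds for centered Gaussian predictors whose covariance eigenvalues are bounded away from zero and infinity, both with constant error variance and in the logistic model with bounded $\|\beta_0\|$. It excludes discrete predictors. For the bandwidth $h=n^{-2/9}$ of Tan et al., (B4) reads $L=o(n^{1/3})$.

The sparsity and prediction bounds in (B5) are the usual ones for the Lasso and post-Lasso (Belloni and Chernozhukov, 2013). When $p\ge n$, the requirement $D=o(\bar w)$ is weaker than the condition $sh^{1/2}\log p\to0$ of Tan et al.

**Theorem 3.1.** *Under $H_0$ and (B1)–(B5),*
$$\sup_{\alpha\in\mathcal S_k}\frac{\hat T_n^\alpha}{u_n(\alpha)}\longrightarrow1\quad\text{in probability.}$$

The threshold takes a simple form at both ends of the range.

**Corollary 3.1.** *Assume the conditions of Theorem 3.1.*

1. *The ratio $\sup_{\alpha\in\mathcal S_k}\hat T_n^\alpha/\sqrt{2L}$ tends to one in probability if and only if $hL\to0$. In that case $u_n(\alpha)\sim\sqrt{2L}$ uniformly in $\alpha$.*
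2. *If $hL\to\infty$, then uniformly in $\alpha$,*
$$u_n(\alpha)\sim\frac{2\|g_\alpha\|_\infty}{c_\alpha}\sqrt h\,L.$$

**Remark 1.** When $hL\to0$, the maximum does not depend, to first order, on the design, the variance function or the kernel. For larger $L$ it does, although the error law still enters only through $\sigma^2$. With $h=n^{-2/9}$, the transition occurs at $L\asymp n^{2/9}$, inside the range allowed by (B4).

### 3.2 Power analysis

Suppose now that $E(Y\mid X)=\mu(\beta_0^\top X)+R_n(X)$, and let $\varepsilon=Y-E(Y\mid X)$. Define the noncentrality
$$\gamma_n(\alpha)=\frac{n\sqrt h}{c_\alpha}E\big[R_n(X_1)R_n(X_2)K_h\{\alpha^\top(X_1-X_2)\}\big].$$

**Theorem 3.2.** *Suppose that (B1)–(B5) hold in this model and that $nER_n^2(X)=O(\bar w)$. For every deterministic sequence $\alpha_n\in\mathcal S_k$,*
$$\hat T_n^{\alpha_n}=\gamma_n(\alpha_n)+o_p\{u_n(\alpha_n)\}.$$

A departure is therefore detected once its noncentrality in some direction exceeds the threshold by a fixed factor. In the Gaussian model, this requirement cannot be relaxed by using any other test.

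**Theorem 3.3.** *Let $X\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$ be independent, and let $\beta_0$ be known. Assume (B1), (B4), $\tilde K\ge0$ and $hL\to0$. Let $c$ be the common value of $c_\alpha$, and fix $C_0\ge3K(0)/c$. Let $\mathcal R_n(x)$ be the class of functions $R_n(X)=G(\alpha^\top X)$, $\alpha\in\mathcal S_k$, with*
$$nER_n^2(X)\le C_0\sqrt{L/h},\qquad\gamma_n(\alpha)\ge x\sqrt{2L}.$$

1. *If $1<\kappa<x$, the test that rejects when $\sup_{\mathcal S_k}\hat T_n^\alpha>\kappa\sqrt{2L}$ has size tending to zero and power tending to one, uniformly over $\mathcal R_n(x)$.*
2. *If $x<1$, then for every sequence of tests, the size plus the largest type II error over $\mathcal R_n(x)$ has lower limit at least one.*

**Remark 2.** For a given projection, the local detection rate is $n^{-1/2}h^{-1/4}$, free of $p$. In the setting of Theorem 3.3, an unknown projection multiplies this rate by $L^{1/4}$ in the worst case, whether or not the sample is split.

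## 4 Test statistics for practical use

Estimate $g_\alpha$ by
$$\hat g_\alpha(x)=\frac1n\sum_{i=1}^n\hat\varepsilon_i^2K_h(x-\alpha^\top X_i),$$
and put $\hat u_n(\alpha)=u(\hat g_\alpha)$. Fix a projection $\alpha_0\in\mathcal S_k$, a constant $\kappa>0$, and the upper $\tau$-quantile $z_\tau$ of $N(0,1)$. Following the power enhancement principle of Fan, Liao and Yao (2015), reject $H_0$ when
$$\hat T_n^{\alpha_0}>z_\tau\qquad\text{or}\qquad\sup_{\alpha\in\mathcal S_k}\hat T_n^\alpha/\hat u_n(\alpha)>\kappa.\tag{4.1}$$

**Corollary 4.1.** *Assume (B1)–(B5).*

1. *Under $H_0$, if $\kappa>1$ and $\hat T_n^{\alpha_0}$ is asymptotically standard normal, the test (4.1) has asymptotic size $\tau$. If $\kappa<1$, its size tends to one.*
2. *Under the conditions of Theorem 3.2, its power tends to one if $\liminf\gamma_n(\alpha_n)/u_n(\alpha_n)>\kappa$ for some deterministic $\alpha_n\in\mathcal S_k$.*
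3. *Suppose that $H_0$ holds and $hL\to0$, and let $\hat\alpha$ maximize $\hat T_n^\alpha-\kappa\sqrt{2L}\,1\{\alpha\ne\alpha_0\}$ over $\mathcal S_k$. Then $P(\hat\alpha=\alpha_0)\to1$ if $\kappa>1$, whereas $\hat T_n^{\hat\alpha}\to\infty$ in probability if $\kappa<1$.*

Conditions for the normality in part 1 are given by Tan et al. (2024, Corollary 3.1). Part 3 identifies the critical penalty for the studentized form of the Lavergne–Patilea rule.

Computing the supremum is a nonconvex combinatorial problem, but validity does not require solving it. For $\kappa>1$, the size remains $\tau$ when the supremum is restricted to any $k$-sparse projections learned from the same data.

## 5 A numerical example

Take $X\sim N(0,I_p)$, constant error variance and the Gaussian kernel. Then (2.1) is a dilogarithm, and the threshold is the same for all projections:
$$u_n=\frac1{\sqrt h}\inf_{0<z<1}\frac{2hL+\mathrm{Li}_2(z)-z}{z}.$$
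The minimizer solves $2hL=-\log(1-z)-\mathrm{Li}_2(z)$, and then $\sqrt h\,u_n=-z^{-1}\log(1-z)-1$. This gives the following values.

| $hL$ | 0.055 | 0.50 | 1.51 |
|---|---|---|---|
| $u_n/\sqrt{2L}$ | 1.16 | 1.56 | 2.10 |

The departure from the Gaussian value is thus visible at small values of $hL$. These are evaluations of the asymptotic formula, and we report no simulations.

## 6 Conclusion

Under (B1)–(B5), the $k$-sparse projections are worth $e^L$ independent statistics to first order, provided that the tail of each is computed from (2.1) and not from the normal limit. This gives the exact threshold for selecting a projection on the full sample. We have not determined the fluctuations of the maximum, its behavior outside (B4), or its value for discrete predictors.

## Supplementary Material

### S.1 Preliminaries

From here on, $C$ denotes constants that may change from line to line, and all estimates are uniform in the projections. Write $\|M\|$ and $\|M\|_F$ for the operator and Hilbert–Schmidt norms, and $\lambda_+(M)=\max\{\lambda_{\max}(M),0\}$. Condition (B4) gives
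$$\log(1/h)\asymp\log n,\qquad k\log n+\log p=O(L),\qquad\bar w=o(nh^2).$$
Let $A_\alpha$ have zero diagonal and off-diagonal entries $n^{-1}K_h\{\alpha^\top(X_i-X_j)\}$. With $\varepsilon$ now denoting the vector of errors, put $W_\alpha=\varepsilon^\top A_\alpha\varepsilon$. Write $w_\alpha=w(g_\alpha)$ and $\Lambda_\alpha=\Lambda_{g_\alpha}$.

We use three known inequalities. Here $Z\sim N(0,I_n)$, $M$ is symmetric with eigenvalues $\lambda_j$, and $q(M)=Z^\top MZ-\operatorname{tr}M$.

**(F1)** If $M$ has zero diagonal and $\xi$ has independent, centered, uniformly sub-Gaussian entries, then
$$P\{|\xi^\top M\xi|>C(\|M\|_F\sqrt t+\|M\|t)\}\le2e^{-t}$$
(Rudelson and Vershynin, 2013).

**(F2)** We have $\log Ee^{\theta q(M)}=\sum_j\ell(2\theta\lambda_j)$ for $0\le2\theta\lambda_+(M)<1$, and
$$P\{q(M)>2\|M\|_F\sqrt t+2\lambda_+(M)t\}\le e^{-t}.$$
This is Lemma 1 of Laurent and Massart (2000). Its proof covers negative eigenvalues because $\ell(x)\le x^2/4$ for $x\le0$.

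**(F3)** Let $\Pi,\Pi'$ be orthogonal projections with $\|\Pi\Pi'\|\le\rho$. If the events $E,E'$ are determined by $\Pi Z$ and $\Pi'Z$ respectively, then
$$P(E\cap E')\le\{P(E)P(E')\}^{1/(1+\rho)}.$$
This is the hypercontractive inequality of Nelson (1973), applied in canonical correlation coordinates.

By (B2) and (B3), the functions $g_\alpha$ are uniformly bounded, equicontinuous and tight, and their integrals are bounded below. Hence $\|g_\alpha\|_2$, $\|g_\alpha\|_4$ and $\|g_\alpha\|_\infty$ are bounded away from zero and infinity.

For $0<\epsilon<1$, put $\theta_\epsilon=(1-\epsilon)/(2\|g_\alpha\|_\infty)$. The series (2.1) has nonnegative terms, so $\Lambda_\alpha$ is increasing, and $\Lambda_\alpha(\theta)\asymp\theta^2$ on $(0,\theta_\epsilon]$ with constants depending on $\epsilon$. Replacing $\theta$ by $(1-\epsilon)\theta$ gives
$$w_\alpha\le\inf_{\theta\le\theta_\epsilon}\frac{L+\Lambda_\alpha(\theta)/h}\theta\le\frac{w_\alpha}{1-\epsilon}.\tag{S.1}$$
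Taking $\epsilon=1/2$ shows that $w_\alpha\asymp\bar w$.

Let $\Lambda_{g,J}$ be the integral in (2.1) with $J$ in place of $K$. Suppose that $|\tilde J|\le1$, $\|g\|_\infty\le(1+\epsilon)\|g_\alpha\|_\infty$ and $\|g\|_2+\|J\|_2\le C$. Since $|\ell'(t)|\le C_\epsilon|t|$ for $|t|\le1-\epsilon^2$, the Cauchy–Schwarz inequality gives
$$|\Lambda_{g,J}(\theta)-\Lambda_\alpha(\theta)|\le C_\epsilon\theta^2(\|g-g_\alpha\|_2+\|J-K\|_2),\qquad\theta\le\theta_\epsilon.\tag{S.2}$$

### S.2 Three lemmas

Put $\sigma_i=\sigma(X_i)$ and $\varphi_n(\xi)=n^{-1}\sum_j\sigma_j^2e^{i\xi^\top X_j}$.

**Lemma S.1.** *With probability tending to one, all entries of the design are at most $n$ in absolute value. For $b_i=1$ and for $b_i=\varepsilon_i^2$,*
$$\sup_{a\in\mathcal S_{2k},\,t}\Big|\frac1n\sum_ib_i1\{a^\top X_i\le t\}-E\big[b_11\{a^\top X_1\le t\}\big]\Big|=o_p(h).$$
*Moreover, $\sup|\varphi_n(\xi)-\varphi(\xi)|=o_p(h)$, where the supremum is over $2k$-sparse $\xi$ with $\|\xi\|\le n$.*

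*Proof.* The first claim follows from (B3) and $\log p=o(n)$.

The half-spaces in the second claim cut out at most $\binom pk^2(n+1)^{2k+1}\le e^{CL}$ subsets of the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by $C\sqrt{L/n}=o(h)$.

For the third claim, take a net of mesh $n^{-10}$ on each support. It has at most $e^{CL}$ points, and Hoeffding's inequality gives the bound $O_p(\sqrt{L/n})$ on it. The bound on the entries extends this to all $\xi$. ∎

Until Step 5 below, we condition on a sequence of designs for which the first claim holds, and the suprema for $b_i=1$ and for $\varphi_n$ are $o(h)$. This suffices, since a deterministic $o(h)$ bound holds with probability tending to one. For each fixed integrable $J$ of bounded variation, integration by parts gives
$$\sup_x\frac1n\sum_j|J_h(x-\alpha^\top X_j)|\le C\|J\|_1+o(1).\tag{S.3}$$

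**Lemma S.2.** *There are sets $\mathcal P\subset\mathcal N\subset\mathcal S_k$, both of cardinality $e^{(1+o(1))L}$, with the following properties.*

1. *The sine of the angle between distinct elements of $\mathcal P$ is at least $h\log n$.*
2. *For every $\alpha\in\mathcal S_k$ there is $\bar\alpha\in\mathcal N$ with $\|\alpha-\bar\alpha\|\le h/\log^2n$ and $w_{\bar\alpha}\le w_\alpha+1$.*

*Proof.* The unit sphere of $\mathbb R^k$ is covered by $2k(1+2/r)^{k-1}$ balls of radius $r$. Hence $\mathcal S_k$ splits into at most $e^{(1+o(1))L}$ cells of diameter at most $h/\log^2n$. Choose in each cell a point that minimizes $w_\alpha$ to within one. We obtain $\mathcal N$ by adding the set $\mathcal P$ constructed next.

Let $m=\lfloor1/(h\log n)\rfloor$. Consider the $\binom pkm^k$ vectors with exactly $k$ nonzero entries, each in $\{m+1,\dots,2m\}$. Fix one of them, $v$. Call $v'$ a neighbor if the sine of its angle with $v$ is below $1/m$. Then $\|v'-\lambda v\|\le2\sqrt k$ for some $\lambda\in[0,2]$.

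The support of a neighbor has at most $j=4k/m^2$ indices outside that of $v$. This leaves at most $2^k(ep/j)^j=e^{o(L)}$ supports, because $k\log(p/k)\le L$ and $k=o(L)$. Rounding $\lambda$ to a multiple of $1/m$ places $v'$ in one of $2m+1$ balls of radius $4\sqrt k$. On a given support, each ball contains at most $C^k$ integer points.

Thus $v$ has at most $me^{o(L)}$ neighbors. Greedy selection and normalization give at least $\binom pkm^{k-1}e^{-o(L)}=e^{(1-o(1))L}$ separated projections. Discard any in excess of $e^L$. ∎

We now split the kernel by frequency. Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For small fixed $\eta>0$, define
$$\tilde K_+(\omega)=\tilde K(\omega)\chi(\eta\omega),\qquad\tilde K_0(\omega)=\tilde K(\omega)\chi(\omega/\eta),\qquad K_-=K_+-K_0.$$
These kernels are integrable and of bounded variation. We have $\tilde K_0\ge0$ and $|\tilde K_\pm|\le1$, and $\tilde K_-$ is supported in $\eta\le|\omega|\le2/\eta$. As $\eta\to0$,
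$$\|K-K_+\|_1+\|K-K_+\|_2+\|K_0\|_2\to0,\qquad\max\tilde K_\pm\to1.$$
Let $B_\alpha^J$ be the matrix with entries $n^{-1}\sigma_i\sigma_jJ_h\{\alpha^\top(X_i-X_j)\}$, diagonal included.

**Lemma S.3.** *Fix $\epsilon\in(0,1)$ and take $\eta$ small enough. Let $J\in\{K_+,K_-\}$, and let $\lambda_j$ be the eigenvalues of $B_\alpha^J$. For large $n$ the following hold.*

1. *$\|B_\alpha^J\|\le\|g_\alpha\|_\infty+o(1)$ and $\sum_j|\lambda_j|=O(1/h)$.*
2. *$\lambda_+(B_\alpha^J)\ge(1-\epsilon)\|g_\alpha\|_\infty$, and*
$$\Big|h\sum_j\ell(2\theta\lambda_j)-\Lambda_\alpha(\theta)\Big|\le\frac\epsilon2\Lambda_\alpha(\theta)\quad\text{for all }\theta\le\theta_\epsilon.$$
3. *$\max\{\|B_\alpha^{K_-}B_{\alpha'}^{K_-}\|:\alpha\ne\alpha'\in\mathcal P\}\to0$.*

*Proof.* Let $\Omega=\{\omega:\tilde J(h\omega)\ne0\}$, a set of measure $O(1/h)$. Define $F_\alpha:\mathbb C^n\to L^2(\Omega,d\omega/2\pi)$ by
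$$(F_\alpha v)(\omega)=n^{-1/2}\sum_j\sigma_jv_je^{i\omega\alpha^\top X_j}.$$
Then $B_\alpha^J=F_\alpha^*\tilde J(h\,\cdot)F_\alpha$. The operator $F_\alpha F_{\alpha'}^*$ has kernel $\varphi_n(\omega\alpha-\omega'\alpha')$. Let $G_{\alpha\alpha'}$ have kernel $\varphi(\omega\alpha-\omega'\alpha')$. Lemma S.1 gives
$$\|F_\alpha F_{\alpha'}^*-G_{\alpha\alpha'}\|_F=O(1/h)\,o(h)=o(1).\tag{S.4}$$

*Part 1.* Under the Fourier transform, $G_{\alpha\alpha}$ is a compression of multiplication by $g_\alpha$. Hence $\|F_\alpha\|^2\le\|g_\alpha\|_\infty+o(1)$. Also $\sum_j|\lambda_j|\le\|F_\alpha\|_F^2=O(1/h)$.

*Part 2.* The operator $G_{\alpha\alpha}$ has norm $O(1)$ and Hilbert–Schmidt norm $O(h^{-1/2})$. By (S.4), for each fixed $m\ge2$,
$$\sum_j\lambda_j^m=\frac1{(2\pi)^m}\int\prod_{l=1}^m\tilde J(h\omega_l)\,\tilde g_\alpha(\omega_l-\omega_{l+1})\,d\omega+o(h^{-1/2}),\qquad\omega_{m+1}=\omega_1.$$
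Change variables to $h\omega_1$ and the $m-1$ successive differences. Since $|\tilde g_\alpha(t)|\le C(1+|t|)^{-2}$, dominated convergence gives, uniformly in $\alpha$,
$$h\sum_j\lambda_j^m=\frac1{2\pi}\int\tilde J^m\int g_\alpha^m+o(1).\tag{S.5}$$
By polynomial approximation, uniformly over any bounded equicontinuous family of functions $\psi$ on a compact interval,
$$h\sum_j\lambda_j^2\psi(\lambda_j)=\frac1{2\pi}\iint\{g_\alpha(x)\tilde J(\omega)\}^2\,\psi\{g_\alpha(x)\tilde J(\omega)\}\,dx\,d\omega+o(1).$$

First take $\psi(t)=\{t-(1-\epsilon)\|g_\alpha\|_\infty\}_+$. If $\max\tilde J>1-\epsilon/2$, equicontinuity of $g_\alpha$ keeps the integral away from zero. This gives the bound on $\lambda_+$.

Next take $\psi(t)=\ell(2\theta t)/(\theta t)^2$ for $|t|\le(1+\epsilon)\|g_\alpha\|_\infty$, extended by constants. This gives $h\sum_j\ell(2\theta\lambda_j)=\Lambda_{g_\alpha,J}(\theta)+o(\theta^2)$. Now apply (S.2) with $\eta$ small.

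*Part 3.* Let $J=K_-$, and let $\vartheta$ be the angle between $\alpha$ and $\alpha'$. For $\omega\in\Omega$ we have $|\omega|\ge\eta/h$, and so
$$\|\omega\alpha-\omega'\alpha'\|^2=(\omega'-\omega\cos\vartheta)^2+\omega^2\sin^2\vartheta\ge(\omega'-\omega\cos\vartheta)^2+\eta^2\log^2n.\tag{S.6}$$
The same holds with $\omega$ and $\omega'$ exchanged. By (B3) and Schur's test, $\|G_{\alpha\alpha'}\|\le C/(\eta\log n)$. Together with (S.4), this gives $\|F_\alpha F_{\alpha'}^*\|\to0$, and the claim follows. ∎

### S.3 Proof of Theorem 3.1

**Step 1: upper bound on $\mathcal N$ for Gaussian errors.** In Steps 1 and 2, let $\varepsilon_i=\sigma_iZ_i$. Then
$$q(B_\alpha^K)-W_\alpha=\frac{K(0)}{nh}\sum_i\sigma_i^2(Z_i^2-1)=o_p(1),$$
and this difference does not depend on $\alpha$. We may therefore work with $q(B_\alpha^K)$.

Let $\delta(\eta)$ denote quantities that tend to zero with $\eta$. Apply (S.3) to $K-K_+$, to $(K-K_+)^2$ and to $K_0^2$. For large $n$,
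$$\|B_\alpha^{K-K_+}\|+\sqrt h\,\|B_\alpha^{K-K_+}\|_F+\sqrt h\,\|B_\alpha^{K_0}\|_F\le\delta(\eta).\tag{S.7}$$
By (F2) with $t=2L$, we have $\max_{\mathcal N}|q(B_\alpha^{K-K_+})|\le\delta(\eta)\bar w$ with probability tending to one.

For $\theta\le\theta_\epsilon$, Chernoff's bound and Lemma S.3 give
$$P\Big\{q(B_\alpha^{K_+})>(1+\epsilon)\frac{L+\Lambda_\alpha(\theta)/h}\theta\Big\}\le e^{-(1+\epsilon)L}.$$
Optimize using (S.1) and sum over $\mathcal N$. With probability tending to one,
$$\max_{\mathcal N}\frac{q(B_\alpha^K)}{w_\alpha}\le\frac{1+\epsilon}{1-\epsilon}+\delta(\eta).$$

**Step 2: lower bound on $\mathcal P$ for Gaussian errors.** By Lemma S.3, we can choose $\zeta_n\to0$ so slowly that
$$\rho_n=\zeta_n^{-2}\max_{\alpha\ne\alpha'\in\mathcal P}\|B_\alpha^{K_-}B_{\alpha'}^{K_-}\|\to0.$$
Let $\Pi_\alpha$ project onto the eigenspaces of $B_\alpha^{K_-}$ with $|\lambda|\ge\zeta_n$, and put $M_\alpha=\Pi_\alpha B_\alpha^{K_-}$. Then $\|\Pi_\alpha\Pi_{\alpha'}\|\le\rho_n$ for $\alpha\ne\alpha'$.

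The discarded eigenvalues have sum of squares $O(\zeta_n/h)$. Hence $\Gamma(\theta)=\log Ee^{\theta q(M_\alpha)}$ satisfies $\Gamma(\theta)\ge(1-\epsilon)\Lambda_\alpha(\theta)/h$ for $\theta\le\theta_\epsilon$ and large $n$.

*One projection.* Put $t=(1-\epsilon)L$ and $I(\theta)=\theta\Gamma'(\theta)-\Gamma(\theta)$. If $I(\theta_\epsilon)\ge t$, choose $\theta\le\theta_\epsilon$ with $I(\theta)=t$ and set $a=0$. Otherwise take $\theta=\theta_\epsilon$ and $a^2=2\{t-I(\theta)\}$.

Let $Q$ be the Gaussian law with covariance $(I_n-2\theta M_\alpha)^{-1}$, whose mean is $a$ times a unit eigenvector for $\lambda_+=\lambda_+(M_\alpha)$. Its Kullback–Leibler divergence from $N(0,I_n)$ is $I(\theta)+a^2/2=t$. Since $(1-\epsilon)^2\le2\theta_\epsilon\lambda_+\le1$, in both cases
$$E_Q\,q(M_\alpha)=\Gamma'(\theta)+\lambda_+a^2\ge2\theta_\epsilon\lambda_+\frac{t+\Gamma(\theta)}\theta\ge(1-\epsilon)^3w_\alpha.$$
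The variance of $q(M_\alpha)$ under $Q$ is $O(1/h+L)=O(\bar w^2/L)$. Thus the event $E_\alpha=\{q(M_\alpha)\ge(1-\epsilon)^4w_\alpha\}$ has $Q(E_\alpha)\to1$. The entropy inequality
$$t\ge Q(E_\alpha)\log\{1/P(E_\alpha)\}-\log2$$
then shows that $P(E_\alpha)\ge1/|\mathcal P|$ for large $n$.

*All projections.* Shrink each $E_\alpha$ to an event of probability exactly $1/|\mathcal P|$ that is still determined by $\Pi_\alpha Z$. The number $N$ of these events that occur has mean one. By (F3),
$$EN^2\le1+|\mathcal P|^{2-2/(1+\rho_n)}=e^{o(L)}.$$
Hence $E^*=\bigcup_{\mathcal P}E_\alpha$ has probability at least $e^{-o(L)}$.

The distance $d$ from $Z$ to $E^*$ is a 1-Lipschitz function of $Z$. Gaussian concentration gives $P(E^*)\le\exp\{-(Ed)^2/2\}$, so $d=o_p(\sqrt L)$. It also gives $\max_{\mathcal P}\|M_\alpha Z\|=O_p(h^{-1/2}+\sqrt L)$. Moving $Z$ to a nearest point of $E^*$ therefore changes every $q(M_\alpha)$ by at most
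$$2d\,\|M_\alpha Z\|+Cd^2=o_p(\bar w).$$
Consequently $\max_{\mathcal P}q(M_\alpha)/w_\alpha\ge(1-\epsilon)^4-o_p(1)$.

*The removed frequencies.* Write
$$B_\alpha^K-M_\alpha=B_\alpha^{K_0}+B_\alpha^{K-K_+}+(B_\alpha^{K_-}-M_\alpha).$$
The first term need not have small operator norm, but it is positive semidefinite because $\tilde K_0\ge0$. By (S.7), for large $n$,
$$\lambda_+(M_\alpha-B_\alpha^K)\le\delta(\eta),\qquad\|M_\alpha-B_\alpha^K\|_F\le\delta(\eta)h^{-1/2}.$$
By (F2), $\max_{\mathcal P}q(M_\alpha-B_\alpha^K)\le\delta(\eta)\bar w$ with probability tending to one.

Combine this with Step 1, and let $\eta\to0$ and then $\epsilon\to0$. For Gaussian errors we obtain
$$\max_{\mathcal N}W_\alpha/w_\alpha\longrightarrow1\quad\text{in probability.}\tag{S.8}$$

**Step 3: general errors.** Fix $\epsilon>0$, put $b=L/\epsilon$, and let
$$S=b^{-1}\log\sum_{\alpha\in\mathcal N}\exp(bW_\alpha/w_\alpha).$$
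For large $n$, $S$ is within $2\epsilon$ of the maximum in (S.8). Replace $\varepsilon_i$ by $\sigma_iZ_i$ one coordinate at a time. The first two conditional moments agree, and the third absolute moments are bounded.

For any hybrid vector $\xi$, the form $W_\alpha$ is affine in $\xi_i$, with slope $s_{\alpha i}=2\sum_j(A_\alpha)_{ij}\xi_j$ independent of $\xi_i$. By (S.3), $\sum_j(A_\alpha)_{ij}^2\le C/(nh)$. The sub-Gaussian maximal inequality then gives
$$E\max_{\mathcal N}|s_{\alpha i}|^3\le C\{L/(nh)\}^{3/2}.$$
Let $\psi$ be bounded, with three bounded derivatives. The third derivative of $\psi(S)$ in $\xi_i$ is at most $Cb^2\bar w^{-3}\max_{\mathcal N}|s_{\alpha i}|^3$. Since $\bar w\ge L$, the total change in $E\psi(S)$ is at most
$$C_\epsilon\,n\,L^{-1}\{L/(nh)\}^{3/2}=C_\epsilon\{L/(nh^3)\}^{1/2}\to0.$$
Hence (S.8) holds under (B2).

**Step 4: from $\mathcal N$ to $\mathcal S_k$.** Let $\mathcal N'$ be a net of $\mathcal S_k$ of mesh $n^{-10}$ on each support, so that $\log|\mathcal N'|=O(L)$. Replacing a projection by a nearest point of $\mathcal N'$ changes $A_\alpha$ by $O(n^{-7})$ in norm, and hence changes $W_\alpha$ by $o_p(1)$.

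Take distinct $\alpha\in\mathcal N'$ and $\bar\alpha\in\mathcal N$ at distance at most $2h/\log^2n$. Put $M=A_\alpha-A_{\bar\alpha}$ and $a=(\alpha-\bar\alpha)/\|\alpha-\bar\alpha\|$. By (B3) and Lemma S.1, the set $\mathcal I=\{i:|a^\top X_i|>\log n\}$ has $o(nh)$ elements.

For $i,j\notin\mathcal I$, the two arguments of $K$ differ by at most $4/\log n$. By (B1) and (S.3), this block of $M$ has absolute row sums $O(1/\log n)$. The rows indexed by $\mathcal I$ have absolute row sums $O(1)$, and their absolute column sums are $O\{|\mathcal I|/(nh)\}=o(1)$. The columns indexed by $\mathcal I$ are treated symmetrically.

Schur's test gives $\|M\|=o(1)$. The entries of $M$ are $O\{1/(nh)\}$ and their absolute sum is $o(n)$, so $\|M\|_F^2=o(1/h)$. By (F1) and a union bound, $W_\alpha-W_{\bar\alpha}=o_p(\bar w)$ uniformly over these pairs. Lemma S.2 and (S.8) now yield
$$\sup_{\mathcal S_k}W_\alpha/w_\alpha\longrightarrow1\quad\text{in probability.}$$

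**Step 5: estimation and studentization.** We have $\hat T_n^\alpha=\sqrt h\,\hat\varepsilon^\top A_\alpha\hat\varepsilon/\hat c_\alpha$, where
$$\hat c_\alpha^2=\frac2{n^2}\sum_{i\ne j}\hat\varepsilon_i^2\hat\varepsilon_j^2(K^2)_h\{\alpha^\top(X_i-X_j)\}.$$
Let $\Delta(\beta)$ have entries $\mu(\beta^\top X_i)-\mu(\beta_0^\top X_i)$, and put $\Delta=\Delta(\hat\beta)$, so that $\hat\varepsilon=\varepsilon-\Delta$. Since $\|A_\alpha\|\le C$ by (S.3), we have $|\Delta^\top A_\alpha\Delta|=O_p(D)$.

Take a net of mesh $n^{-10}$ for the $s$-sparse vectors of norm at most $n$. Its log-cardinality is $O(D)$. Given the design, sub-Gaussian tails and a union bound show that, with probability tending to one,
$$|\Delta(\beta)^\top A_\alpha\varepsilon|\le C\|\Delta(\beta)\|\sqrt{L+D}$$
for all $\beta$ in this net and all $\alpha\in\mathcal N'$. The discretization errors are $o_p(1)$. Therefore
$$\sup_{\mathcal S_k}|\Delta^\top A_\alpha\varepsilon|=O_p\{\sqrt{D(L+D)}\}=o_p(\bar w).\tag{S.9}$$
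This proves that $\hat\varepsilon^\top A_\alpha\hat\varepsilon=W_\alpha+o_p(\bar w)$ uniformly.

For the denominator we use only $\|\hat\varepsilon-\varepsilon\|^2=O_p(\bar w)$. This gives
$$n^{-1}\sum_i|\hat\varepsilon_i^2-\varepsilon_i^2|=O_p(\sqrt{\bar w/n})=o_p(h).$$
By Lemma S.1, the distribution function of $\hat\nu_\alpha=n^{-1}\sum_i\hat\varepsilon_i^2\delta_{\alpha^\top X_i}$ is uniformly within $o_p(h)$ of that of $g_\alpha$. Integration by parts and equicontinuity give
$$\sup_{\alpha,x}|(J_h*\hat\nu_\alpha)(x)-\|J\|_1g_\alpha(x)|=o_p(1),\qquad J\in\{K,K^2\}.\tag{S.10}$$
Replacing the two copies of $\hat\nu_\alpha$ one at a time, we get
$$2\iint(K^2)_h(x-y)\,\hat\nu_\alpha(dx)\,\hat\nu_\alpha(dy)=c_\alpha^2+o_p(1).$$
The diagonal terms contribute $O_p\{(n+\bar w^2)/(n^2h)\}=o_p(1)$. Hence $\hat c_\alpha/c_\alpha\to1$ uniformly, which completes the proof. ∎

### S.4 Proofs of the remaining results

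**Proof of Corollary 3.1.** The terms $m=2$ and $m=4$ of (2.1) give $\Lambda_\alpha(\theta)\ge c_\alpha^2\theta^2/2+b\theta^4$, with $b$ bounded away from zero. Substituting $\theta=v\sqrt{2hL}/c_\alpha$ yields
$$\frac{u_n(\alpha)}{\sqrt{2L}}\ge\inf_{v>0}\Big\{\frac{v+v^{-1}}2+b'hL\,v^3\Big\}$$
for some constant $b'>0$. The right side is at least one. It is bounded away from one along any subsequence on which $hL$ is bounded away from zero. If $hL\to0$, the choice $v=1$ in (2.2) gives the matching upper bound. Part 1 now follows from Theorem 3.1.

For part 2, we always have $w_\alpha\ge2\|g_\alpha\|_\infty L$. The choice $\theta=\theta_\epsilon$ gives $w_\alpha\le2\|g_\alpha\|_\infty L/(1-\epsilon)+C_\epsilon/h$, and $1/h=o(L)$. ∎

**Proof of Theorem 3.2.** Let $R$ be the vector with entries $R_n(X_i)$, and write $A=A_{\alpha_n}$. Then $\hat\varepsilon=\varepsilon+R-\Delta$ and $\|R\|^2=O_p(\bar w)$.

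Conditional variances give $\varepsilon^\top A\varepsilon=O_p(h^{-1/2})$ and $R^\top A\varepsilon=O_p(\bar w^{1/2})$. We also have $|\Delta^\top AR|=O_p(\sqrt{D\bar w})$ and $|\Delta^\top A\Delta|=O_p(D)$, and (S.9) still applies. All these terms are $o_p(\bar w)$.

The remaining term $R^\top AR$ has mean $(1-1/n)c_{\alpha_n}\gamma_n(\alpha_n)/\sqrt h$, which is $O(\bar w)$. The Cauchy–Schwarz inequality and the density bound give
$$\big|E[R_n(X_2)K_h\{\alpha_n^\top(X_1-X_2)\}\mid X_1]\big|^2\le C\,ER_n^2/h.$$
By the variance formula for $U$-statistics,
$$\operatorname{Var}(R^\top AR)\le C(n/h+1/h^2)(ER_n^2)^2=o(\bar w^2).$$
The treatment of the denominator in Step 5 applies unchanged. ∎

**Proof of Theorem 3.3.** Part 1 follows from Corollary 3.1 and from Theorem 3.2 applied to an arbitrary sequence of alternatives.

For part 2 we use the truncated second moment method (see Ingster and Suslina, 2003). Fix $y\in(\max(x,0),1)$. Put $J=K_-$ and $\theta=y\sqrt{2hL}/c$, with $\eta$ so small that $y\int JK>x\int K^2$. Note that $0\le\tilde J\le\tilde K$.

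Draw $\alpha$ uniformly from $\mathcal P$. Independently, draw a centered stationary Gaussian process $G$ with covariance function $2\theta J_h/n$, and let $R_n(X)=G(\alpha^\top X)$. Under this prior,
$$E\gamma_n(\alpha)=\{1+o(1)\}\,y\sqrt{2L}\,\frac{\int JK}{\int K^2},\qquad E\{nE_XR_n^2\}=\frac{2\theta J(0)}h\le\frac{2\sqrt2K(0)}c\sqrt{L/h}.$$
Both random quantities are quadratic forms in $G$. On $L^2$ of the standard normal law, the operators with kernels $K_h$ and $J_h$ have norm $O(1)$ and squared Hilbert–Schmidt norm $O(1/h)$. The two variances are therefore $O(\theta^2)$ and $O(\theta^2/h)$, and both are negligible. Hence the prior probability of $\mathcal R_n(x)$ tends to one.

Given the design and $\alpha$, the vector with entries $Y_i-\mu(\beta_0^\top X_i)$ has law $N(0,I_n+2\theta B_\alpha^J)$. Let $\mathcal L_\alpha$ be its likelihood ratio with respect to $N(0,I_n)$. Under this law, $\log\mathcal L_\alpha$ has variance $O(L)$ and, by (S.5), mean at most
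$$\theta^2\|B_\alpha^J\|_F^2\le\{y^2+o(1)\}L.$$
Thus
$$\bar{\mathcal L}=\frac1{|\mathcal P|}\sum_{\alpha\in\mathcal P}\mathcal L_\alpha1\{\mathcal L_\alpha\le e^{yL}\}$$
has null expectation tending to one.

For $\alpha\ne\alpha'$, Gaussian integration gives
$$E_0\mathcal L_\alpha\mathcal L_{\alpha'}=\det(I_n-4\theta^2B_\alpha^JB_{\alpha'}^J)^{-1/2}.$$
The product $B_\alpha^JB_{\alpha'}^J$ has nonnegative eigenvalues, whose sum is at most $\|F_\alpha F_{\alpha'}^*\|_F^2$. Here $\varphi(\xi)=e^{-\|\xi\|^2/2}$, so (S.4) and (S.6) show that this sum tends to zero. Consequently
$$E_0\bar{\mathcal L}^2\le e^{yL}/|\mathcal P|+1+o(1)\to1.$$
It follows that the untruncated average of the $\mathcal L_\alpha$ tends to one in $L^1$. The total variation distance between the mixture and the null law therefore tends to zero, which proves part 2. ∎

**Proof of Corollary 4.1.** By (S.10), $\|\hat g_\alpha-g_\alpha\|_\infty\to0$ uniformly in probability, both under $H_0$ and under the conditions of Theorem 3.2. The $L^1$ norms are $O_p(1)$, so the convergence also holds in $L^2$.

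Apply (S.2), together with (S.1) for both $g_\alpha$ and $\hat g_\alpha$, and let $\epsilon\to0$. This gives $\sup_{\mathcal S_k}|\hat u_n(\alpha)/u_n(\alpha)-1|\to0$ in probability. Parts 1 and 2 follow from Theorems 3.1 and 3.2.

For part 3, Theorem 3.2 with $R_n=0$ gives $\hat T_n^{\alpha_0}=o_p(\sqrt L)$. By Corollary 3.1, the supremum of the penalized criterion over $\alpha\ne\alpha_0$ is $\{1-\kappa+o_p(1)\}\sqrt{2L}$. Comparing the two proves both statements. ∎
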